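# A linear kernel and a sharp persistency bound for the convex recoloring problem on a tree

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the convex recoloring problem on a tree has a linear kernel. Given a tree with $n$ nodes, $k$ colors and nonnegative integer weights, we use $O(nk)$ arithmetic operations to lower the weights without changing the optimal recoloring cost. The new weights sum to at most six times the lower bound given by the LP-relaxation of the extended formulation of Chopra et al. (Math Program 165:529–548, 2017). For unit weights and recoloring distance $D\ge1$, this leaves at most $6D$ colored nodes and $12D$ nodes in all, improving the $O(D^2)$ kernel of Bodlaender et al. We also prove that the nodes recolored by at least one optimal solution weigh at most four times the optimal cost. Consequently, with unit weights, some set of at most $4D$ colored nodes already has recoloring distance $D$. The factor 4 is best possible. Its proof does not give a polynomial-time algorithm.

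**Mathematics Subject Classification** 90C27 · 90C57 · 68Q27 · 05C05 · 92B05

## 1 Introduction

Moran and Snir [13] introduced convex recoloring to measure how badly a character fits a phylogenetic tree. Chopra et al. [6] gave a compact extended formulation of the problem. We take their formulation as our starting point and largely keep their notation.

Let $T=(V,E)$ be a tree with $n$ nodes, let $\mathcal C=\{1,\dots,k\}$, and let $C:V\to\mathcal C\cup\{\emptyset\}$ be a partial coloring. Each node $v$ has a nonnegative integer weight $w(v)$, which is zero if $v$ is uncolored. Put $w_t(v)=w(v)$ if $C(v)=t$ and $w_t(v)=0$ otherwise. Functions on nodes are extended to sets by summation, and $W_t=w_t(V)$.

A *subtree* is a connected, possibly empty, set of nodes. A *solution* is a family $Y=(Y_t:t\in\mathcal C)$ of pairwise disjoint subtrees, called its *classes*. It *keeps* a colored node $v$ if $v\in Y_{C(v)}$, and *recolors* it otherwise.

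**Problem 1.1** [Convex Recoloring (CR) on a tree] Find a solution $Y$ that minimizes the cost $w(V)-\sum_t w_t(Y_t)$.

We denote the minimum by $\mathrm{opt}(w)$. When all colored nodes have unit weight, it is the *recoloring distance* $D$.

The problem is NP-hard even on paths [13], and it has been attacked in three ways.

Moran and Snir [12] gave a 3-approximation on trees, and Bar-Yehuda et al. [3] improved the ratio to $2+\epsilon$.

Campêlo et al. [5] developed an integer programming approach. The LP-relaxation of Chopra et al. [6] implies their inequalities, and it had an integral optimum on every instance solved in [6]. It has $\Theta(nk)$ variables, however, and six of the largest instances ran out of memory. Lin et al. [11] study formulations for general graphs.

Parameterized algorithms exploit a small value of $D$. The problem can be solved in time $2^{O(D)}n^{O(1)}$ [15,16], and preprocessing rules for leaf-colored trees appear in [1]. A *kernel* is an equivalent instance, computed in polynomial time, whose size is bounded in terms of the allowed number of recolorings. Bodlaender et al. [4] obtained a kernel of quadratic size. We know of no smaller published kernel for the problem with unit weights.

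This paper asks how much of a colored tree is responsible for its distance from convexity. We answer from three points of view.

- **Algorithmic.** We compute integer weights $w'\le w$ with $\mathrm{opt}(w')=\mathrm{opt}(w)$ and $w'(V)\le6\,\mathrm{lp}(w)$, where $\mathrm{lp}(w)$ is the LP bound of [6] (Theorem 4.1). This gives a linear kernel (Corollary 4.3).
- **Structural.** All optimal solutions together recolor weight at most $4\,\mathrm{opt}(w)$ (Theorem 5.1). Hence some $w'\le w$ with the same optimal cost has $w'(V)\le4\,\mathrm{opt}(w)$ (Corollary 5.5). Both bounds are sharp.
- **Polyhedral.** In each nontrivial facet of the polytope of node sets that can be kept, the right-hand side is at most $3/4$ of the sum of the coefficients (Corollary 5.6).

Our models are three results on vertex cover: the LP-based reduction of Nemhauser and Trotter [14], the bound of Erdős and Gallai [7] on critical graphs, and Hajnal's lemma [10] on unions and intersections of maximum stable sets. Convex recoloring is a hitting set problem with sets of at most four nodes, but this alone does not give a linear bound. Already for triples, a critical hypergraph can have quadratically many vertices in terms of its transversal number [9].

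In Sect. 2, we extract a family of disjoint subtrees from a dual solution of the extended formulation. In Sect. 3, we show how to lower the weights in one such subtree. In Sect. 4, we obtain the kernel. In Sect. 5, which is independent of Sects. 2–4, we prove the sharp bound. In Sect. 6, we discuss limitations.

Throughout, $T$ is rooted at an arbitrary node. We write $S_v$ for the set of children of $v$, and $T_v$ for the set consisting of $v$ and its descendants. The *top* of a nonempty subtree is its node closest to the root.

## 2 A lower bound from the extended formulation

### 2.1 The extended formulation by Chopra et al. [6]

Let $\mathrm{lp}(w)$ be the minimum of $w(V)-\sum_{t,v}w_t(v)x_{vt}$ subject to $x,y\ge0$ and

$$\sum_t x_{vt}\le1\quad\text{for } v\in V,\tag{1}$$

$$\sum_{v\in V} x_{vt}-\sum_{e\in E} y_{et}\le1\quad\text{for } t\in\mathcal C,\tag{2}$$

$$y_{uvt}\le x_{ut},\qquad y_{uvt}\le x_{vt}\quad\text{for } uv\in E,\ t\in\mathcal C.\tag{3}$$

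Every solution gives a feasible point, so $\mathrm{lp}(w)\le\mathrm{opt}(w)$.

**Theorem 2.1** ([6, Theorem 3.1]) *For a fixed color $t$, the extreme points of the polytope defined by (2), (3) and nonnegativity are the node-edge characteristic vectors of the subtrees of $T$, including the empty one.*

### 2.2 Majority cores

We give the subtree inequality (2) the multiplier $W_t/2$. A subtree is then profitable for color $t$ only if it holds a strict majority of that color, and two disjoint subtrees cannot both do so. What remains is a subtree packing problem. We solve it by the greedy primal-dual method of Frank [8] and of Bárány, Edmonds and Wolsey [2].

From the leaves upward, define

$$g_t(v)=w_t(v)+\sum_{u\in S_v}\max\{0,\,g_t(u)-\alpha(u)\},\qquad \alpha(v)=\max\Big\{0,\,\max_t\big(g_t(v)-W_t/2\big)\Big\}.$$

By induction, $g_t(v)-\alpha(v)$ is the maximum of $w_t(X)-\alpha(X)$ over the subtrees $X$ with top $v$. Thus

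$$w_t(X)-\alpha(X)\le W_t/2\quad\text{for every subtree } X \text{ and color } t.\tag{4}$$

Now scan the nodes, parents before children. Suppose that the current node $v$ has $\alpha(v)>0$ and lies in no subtree selected so far. Choose $t$ with $g_t(v)-\alpha(v)=W_t/2$, and select a subtree with top $v$ that attains equality in (4). We call it the *core* $Z_t$.

The cores are disjoint, since an earlier core that misses $v$ misses all of $T_v$. They cover all nodes with $\alpha(v)>0$. Moreover, $w_t(Z_t)=W_t/2+\alpha(Z_t)>W_t/2$, so no color receives two cores. The computation takes $O(nk)$ operations.

Let $\mathcal D$ be the set of colors with a core, and put $Z_t=\emptyset$ for $t\notin\mathcal D$. For $t\in\mathcal D$, let $s_t=W_t-w_t(Z_t)$. A colored node $v\notin Z_{C(v)}$ is a *stray*. Put $q(v)=w(v)$ for strays and $q(v)=0$ for all other nodes.

**Lemma 2.2** *The number $L=w(V)/2-\alpha(V)$ satisfies $L\le\mathrm{lp}(w)$ and*

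$$q(V)+\sum_{t\in\mathcal D}s_t=2L.\tag{5}$$

*Proof* Let $(x,y)$ be feasible. Theorem 2.1 and (4) give $\sum_v(w_t(v)-\alpha(v))x_{vt}\le W_t/2$ for each $t$. Summing over $t$ and using (1) yields $\sum_{t,v}w_t(v)x_{vt}\le w(V)/2+\alpha(V)$. Hence $L\le\mathrm{lp}(w)$.

For $t\in\mathcal D$ we have $W_t/2-\alpha(Z_t)=s_t$, so $L=\sum_{t\in\mathcal D}s_t+\sum_{t\notin\mathcal D}W_t/2$. Since $q(V)=\sum_{t\in\mathcal D}s_t+\sum_{t\notin\mathcal D}W_t$, equation (5) follows. □

The strays therefore weigh at most $2L$. It remains to lower the weight that each color has in its own core.

## 3 A subproblem—trimming a single core

Fix $t\in\mathcal D$. Write $Z=Z_t$, $s=s_t$, $M=w_t(Z)$, and $Z^u=Z\cap T_u$ for $u\in Z$. Suppose that each $v\in Z$ has a nonnegative integer *load* $\ell(v)$. In Sect. 4, the loads will bound what the other colors lose when they are expelled from the core. Define

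$$b=\min_{u\in Z}\big(\ell(Z^u)+w_t(Z\setminus Z^u)\big).\tag{6}$$

Let $u^*$ attain the minimum, and put $Z^*=Z^{u^*}$. Observe that $\ell(Z^*)\le b\le\ell(Z)$.

**Lemma 3.1** *With $O(|Z|)$ operations one can find integer weights $0\le w'_t\le w_t$ on $Z$ such that*

1. *$w'_t(Z)=\min\{M,\,s+2b\}$;*
2. *$\ell(Z^u)+w'_t(Z\setminus Z^u)\ge b$ for all $u\in Z$.*

*If $M>s+2b$, then in addition*

3. *$w'_t=w_t$ on $Z\setminus Z^*$, and $w'_t(Z^*)=s+b+\ell(Z^*)$;*
4. *$w'_t(Z^u)\ge\min\{w_t(Z^u),\ell(Z^u)\}$ for all $u\in Z^*$.*

*Proof* If $M\le s+2b$, take $w'_t=w_t$. Otherwise define, for $u\in Z^*$,

$$\mathrm{lo}(u)=\min\{w_t(Z^u),\ell(Z^u)\},\qquad \mathrm{hi}(u)=\min\Big\{s+b+\ell(Z^u),\ w_t(u)+\sum_{v\in S_u\cap Z}\mathrm{hi}(v)\Big\}.$$

Unfolding the recursion shows that $\mathrm{hi}(u)$ is the minimum of

$$\sum_{j\in J}\big(s+b+\ell(Z^j)\big)+w_t\Big(Z^u\setminus\bigcup_{j\in J}Z^j\Big)\tag{7}$$

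over the sets $J\subseteq Z^u$ in which no node is an ancestor of another. If $J=\emptyset$, then (7) equals $w_t(Z^u)$. Otherwise it is at least $b\ge\ell(Z^u)$. Hence $\mathrm{lo}(u)\le\mathrm{hi}(u)$.

We claim that $\mathrm{hi}(u^*)=s+b+\ell(Z^*)$. It suffices to bound (7) from below for $u=u^*$.

- If $J=\emptyset$, it equals $M-b+\ell(Z^*)>s+b+\ell(Z^*)$.
- If $J=\{j\}$, the choice of $u^*$ gives $\ell(Z^j)+w_t(Z^*\setminus Z^j)\ge\ell(Z^*)$, as required.
- If $|J|\ge2$, it is at least $s+2b\ge s+b+\ell(Z^*)$.

Assign the total $\mathrm{hi}(u^*)$ to $Z^*$ and distribute it downward. We have $\sum_{v\in S_u\cap Z}\mathrm{lo}(v)\le\mathrm{lo}(u)$ and $\mathrm{hi}(u)\le w_t(u)+\sum_{v\in S_u\cap Z}\mathrm{hi}(v)$. So every integer in $[\mathrm{lo}(u),\mathrm{hi}(u)]$ splits into an integer $w'_t(u)\in[0,w_t(u)]$ and one integer in $[\mathrm{lo}(v),\mathrm{hi}(v)]$ for each child $v\in Z$. Leave the weights outside $Z^*$ unchanged. Properties 3 and 4 hold, and Property 1 follows from Property 3 and (6).

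For $u\in Z^*$, Property 2 follows from $w'_t(Z)=s+2b$ and $w'_t(Z^u)\le s+b+\ell(Z^u)$. If $u$ is an ancestor of $u^*$, no weight in $Z\setminus Z^u$ has changed. For any other $u$, the set $Z\setminus Z^u$ contains $Z^*$, which weighs at least $b$. □

## 4 A linear kernel

### 4.1 The reduction

Call a node *free* if it lies in no core. Working upward, we define a *pressure* $p(v)\ge0$ at every free node and at the top of every core. For a free node, put

$$p(v)=q(v)+\sum_{u\in S_v}p(u).\tag{8}$$

For a core $Z_t$ with top $z_t$, define the loads

$$\ell(v)=q(v)+\sum_{u\in S_v\setminus Z_t}p(u)\quad\text{for } v\in Z_t.$$

Let $b_t$ be given by (6), and put

$$a_t=\min\{b_t,\ w_t(Z_t)-s_t\},\qquad p(z_t)=\max\{s_t,\ \ell(Z_t)-a_t\}.\tag{9}$$

One may think of $a_t$ as the pressure absorbed by the core. Pressure does not distinguish between colors, because a solution can use the edge above a node for only one of them.

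Apply Lemma 3.1 to every core and leave the weights of the strays unchanged. Call the resulting weights $w'$. Property 1 gives

$$a_t\le w'_t(Z_t)-s_t\le2a_t.\tag{10}$$

**Theorem 4.1** *For a partially colored tree with nonnegative integer weights $w$, the integer weights $0\le w'\le w$ are computed with $O(nk)$ arithmetic operations and satisfy*

$$w'(V)\le6L\le6\,\mathrm{lp}(w),\qquad\mathrm{opt}(w')=\mathrm{opt}(w).$$

*Moreover, any solution can be transformed in polynomial time into one whose cost under $w$ is at most the cost of the given solution under $w'$.*

### 4.2 Vacating part of a core

The *value* of a solution $Y$ is $\sum_c w'_c(Y_c)$.

**Lemma 4.2** *Let $t\in\mathcal D$, and let $Y$ be a solution in which $Y_t$ is empty or meets $Z_t$. Let $A\subseteq Z_t\setminus Y_t$ be a nonempty subtree such that every node of $Z_t\setminus A$ with a parent in $A$ belongs to $Y_t$. Then one can find in polynomial time a solution $Y'$ such that*

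- *no class of $Y'$ meets $A$, and $Y'_t=Y_t$;*
- *$Y'_c\supseteq Y_c\cap Z_c$ for every color $c$;*
- *the value of $Y'$ is at least the value of $Y$ minus $\ell(A)$.*

*Proof* We grow a subtree $Q$ downward from $A$. We examine, once each, the nodes $u\notin Q$ whose parent is in $Q$ and lies in the same class of $Y$ as $u$.

- (a) If $u$ is free, add $u$ to $Q$.
- (b) If $u=z_c$ and $Y_c\cap Z_c=\emptyset$, add $A_c=Z_c$ to $Q$.
- (c) If $u=z_c\notin Y_c$ and $Y_c\cap Z_c\ne\emptyset$, let $x$ be the top of $Y_c\cap Z_c$ and add $A_c=Z_c\setminus T_x$ to $Q$.
- (d) If $u=z_c\in Y_c$, add nothing.

These cases are exhaustive. Indeed, if a downward edge leaves $Q$ inside a core $Z_c$, its lower end is in $Y_c$ and its upper end is not. Its lower end is therefore not examined. Each color is treated by (b)–(d) at most once, and $t$ is never treated.

Define

$$Y'_c=\begin{cases}Z_c&\text{if } c \text{ is treated by (b)},\\ Y_c\cup A_c&\text{if } c \text{ is treated by (c)},\\ Y_c\cap Z_c&\text{if } c \text{ is treated by (d)},\\ Y_c\setminus Q&\text{otherwise.}\end{cases}$$

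The first three sets are clearly subtrees. In the last case, a child in $Y_c$ of a node of $Y_c\cap Q$ is again in $Q$, so $Y_c\setminus Q$ is a subtree too.

By construction, $Q$ misses $Y_c\cap Z_c$ for every $c$. In case (c) it misses all of $Y_c$, because $Y_c\subseteq T_x$ and $x\notin Q$. It also misses $Y_t$, because every path from $Q$ to $Z_t$ meets $A$. Hence

$$Y_c\cap Z_c\ \subseteq\ Y'_c\ \subseteq\ (Y_c\setminus Q)\cup\big(Z_c\cap(Q\setminus A)\big).$$

Thus the classes are disjoint and the first two assertions hold.

Untreated colors lose only strays in $Q$, of total weight at most $q(Q)$. The net loss of a treated color $c$ is at most $s_c-w'_c(Z_c)$ in case (b), $-w'_c(A_c)$ in case (c), and $s_c$ in case (d). For an examined node $u$, let $\lambda(u)$ be $q(Q\cap T_u)$ plus these bounds, summed over the treated colors with $z_c\in T_u$.

We show that $\lambda(u)\le p(u)$ by induction from below. Case (a) follows from (8) and case (d) from (9). In case (b), inequality (10) gives

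$$\lambda(u)\le\ell(Z_c)+s_c-w'_c(Z_c)\le\ell(Z_c)-a_c\le p(u).$$

In case (c), Property 2 of Lemma 3.1 gives

$$\lambda(u)\le\ell(A_c)-w'_c(A_c)\le\ell(Z_c)-b_c\le p(u).$$

The total loss is at most $q(A)$ plus the sum of $\lambda(u)$ over the examined children of nodes of $A$. This is at most $\ell(A)$. □

### 4.3 Proof of Theorem 4.1

The operation count follows from Sect. 2.2 and Lemma 3.1.

Since $a_t\le\ell(Z_t)$, definition (9) implies $p(z_t)\le\ell(Z_t)-a_t+s_t$. Add these inequalities over all cores, together with (8) over all free nodes. Every pressure cancels except the one at the root, which is nonnegative. With (5), we obtain $\sum_{t\in\mathcal D}a_t\le2L$. By (10),

$$w'(V)=q(V)+\sum_{t\in\mathcal D}w'_t(Z_t)\le q(V)+\sum_{t\in\mathcal D}(s_t+2a_t)\le6L.$$

Call $v$ *trimmed* if $w'(v)<w(v)$. Given a solution $Y$, we make it keep all trimmed nodes without lowering its value. We treat the cores with $M>s+2b$ one at a time, using the notation of Sect. 3.

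*Step 1.* If $Y_t$ misses $Z^*$, replace $Y_t$ by the empty set. This loses at most $s+w_t(Z\setminus Z^*)\le s+b$. Vacate $Z^*$ by Lemma 4.2, losing at most $\ell(Z^*)$, and put $Y_t=Z^*$. By Property 3, the gain covers both losses.

*Step 2.* If $Y_t$ meets $Z^*$ but misses $u^*$, then its top $x$ lies in $Z^*$. Vacate $A=Z^*\setminus Z^x$ and add it to $Y_t$. Properties 1 and 2 give $w'_t(Z^x)-\ell(Z^x)\le s+b$. With Property 3, this yields $w'_t(A)\ge\ell(A)$, so the value does not drop.

*Step 3.* Now $u^*\in Y_t$. While some trimmed node of color $t$ is outside $Y_t$, let $u$ be the first node outside $Y_t$ on the path from $u^*$ to it. Then $Z^u$ misses $Y_t$ and $w'_t(Z^u)<w_t(Z^u)$. Property 4 forces $w'_t(Z^u)\ge\ell(Z^u)$. Vacate $Z^u$ and add it to $Y_t$.

By Lemma 4.2, these steps never shrink $Y_c\cap Z_c$ for another color $c$. So the final solution keeps all trimmed nodes. Its costs under $w$ and $w'$ are equal, and they are at most the initial cost under $w'$. In particular, $\mathrm{opt}(w)\le\mathrm{opt}(w')$. The reverse inequality follows from $w'\le w$. □

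### 4.4 The size of the reduced tree

**Corollary 4.3** *The question whether a partially colored tree with unit weights has recoloring distance at most $D\ge1$ has a kernel with the same budget, at most $6D$ colored nodes and at most $12D$ nodes. Paths are reduced to paths, and leaf-colored trees to leaf-colored trees. If the kernel must be totally colored, then $24D$ nodes and a budget of at most $7D$ suffice.*

*Proof* If $L>D$, the answer is no. Otherwise uncolor the nodes with $w'(v)=0$. At most $6D$ colored nodes remain. If fewer than two remain, the answer is yes.

Repeatedly delete uncolored leaves and suppress uncolored nodes of degree two. A set of colored nodes can be kept exactly when the minimal subtrees spanning its colors are disjoint, and neither operation affects this condition. All remaining uncolored nodes have degree at least three, so their number $h$ is less than the number of colored nodes.

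For a total coloring, give these $h$ nodes a new color $c$. Attach a path consisting of $h$ nodes of another new color $c'$, followed by $h$ nodes of color $c$. The distance grows by at most $h$, since the formerly uncolored nodes can be recolored. It grows by at least $h$, since the new colors contain $h$ disjoint triples that appear in the order $c,c',c$ along a path. The new budget is $D+h$. □

On the reduced tree, the formulation (1)–(3) has $O(D^2)$ variables and constraints, independently of $n$ and $k$.

## 5 The nodes recolored by optimal solutions

**Theorem 5.1** *In a partially colored tree with nonnegative integer weights $w$, let $U$ be the set of nodes recolored by at least one optimal solution. Then $w(U)\le4\,\mathrm{opt}(w)$.*

As in Hajnal's lemma [10], we exchange parts of optimal solutions and use the fact that no exchange is an improvement. Here an exchange may disconnect a class. We choose the exchanged parts so that, for each color, this happens in at most two of the solutions.

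### 5.1 A marking procedure

Let $\mathcal Y$ be the set of optimal solutions whose classes cover $V$. Every optimal solution extends to a member of $\mathcal Y$, and by optimality the extension recolors the same nodes of positive weight. We write $Y(v)$ for the color that $Y\in\mathcal Y$ gives to $v$.

Fix a reference solution $R\in\mathcal Y$, and let $r_t$ be the top of $R_t$ when $R_t\ne\emptyset$. We say that $Y$ *differs* at $v$ if $Y(v)\ne R(v)$. A node is *fixed* if no member of $\mathcal Y$ differs there. If $Y$ differs at $v$, let $P(v,Y)$ be the set of nodes $u\in T_v$ such that $Y$ differs along the entire path from $v$ to $u$.

We mark all nodes in rounds. An unmarked node is on the *frontier* if it is the root or its parent is marked. There are two kinds of rounds.

- An *idle round* marks one fixed frontier node.
- A *round $(Y,t)$*, with $Y\in\mathcal Y$, is available if some frontier node $v$ has $Y(v)=t\ne R(v)$. It marks $P(v,Y)$ for all such frontier nodes $v$ simultaneously. The solution $Y$ *owns* the nodes so marked.

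Some round is available until all nodes are marked, and the marked set stays closed under taking parents. A color $t$ *appears* in a round with solution $Y$ if the round marks a node of $Y_t$. The order of the rounds is arbitrary, with one exception.

**Rule.** Suppose that a round $(Y,t)$ marks the parent of $r_t$ but not $r_t$. Let $X$ be the solution of the first round in which $t$ appeared. If $X_t\cap R_t=\emptyset$, the next round is $(X,X(r_t))$.

This next round is available, and it gives all of $R_t$ to $X$. The rule concerns only the color in the name of the round, so it never makes conflicting demands.

Let $Q_Y$ be the set of nodes that $Y$ owns at the end. These sets partition the nodes that are not fixed. By construction,

$$\text{if } v\in Q_Y \text{ and } Y \text{ differs at a child } u \text{ of } v,\text{ then } u\in Q_Y.\tag{11}$$

**Lemma 5.2** *Suppose that a round $(Y,c)$ marks a node of a component $K$ of $Y_t\setminus R_t$. Then all of $K$ is marked at the end of the round. If $c\ne t$, then $K\subseteq Q_Y$.*

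*Proof* The solution $Y$ differs on all of $K$, and $K$ meets a set $P(v,Y)$ marked in the round. If the top of $K$ lies in $T_v$, then $K\subseteq P(v,Y)$.

Otherwise $K$ contains $v$ and its parent. Then $c=t$, and the top of $K$ was marked earlier. Each unmarked node of $K$ therefore has its frontier ancestor $v'$ in $K$, and it lies in $P(v',Y)$. □

### 5.2 Hybrid colorings

For $Y\in\mathcal Y$, color $Q_Y$ as in $R$ and all other nodes as in $Y$. The resulting classes are

$$H_t(Y)=(Y_t\setminus Q_Y)\cup(R_t\cap Q_Y).$$

Let $\delta_t(Y)$ be the $w_t$-weight of $H_t(Y)$ outside its heaviest component, or zero if $H_t(Y)$ is empty.

Fix a color $t$. We say that $Y$ *cuts* $t$ if $r_t$ and its parent both lie in $Y_t$ and $Y$ owns that parent. At most one solution cuts $t$. A *slice* is a nonempty intersection of $R_t$ with one of the marked sets $P(v,Y)$. Each slice is a subtree. It is *attached* if it is adjacent to $Y_t\cap R_t$, where $Y$ is its owner. Note that $Y_t\cap R_t$ is a subtree disjoint from $Q_Y$.

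**Lemma 5.3**

1. *If $Y$ does not cut $t$, then $Y_t\setminus Q_Y$ is a subtree. If $Y$ cuts $t$, then the parts of $Y_t\setminus Q_Y$ inside and outside $T_{r_t}$ are subtrees.*
2. *At most one slice of $R_t$ is unattached. If $R_t$ contains a fixed node, then all its slices are attached.*

*Proof* Let $u$ be the top of a component of $Y_t\setminus Q_Y$, and suppose that $u$ is not the top of $Y_t$. Its parent lies in $Y_t\cap Q_Y$, and hence outside $R_t$. By (11), $u\in R_t$. Thus $u=r_t$ and $Y$ cuts $t$. This proves the first statement.

For the second, we follow the marking of a nonempty class $R_t$. Its unmarked part initially has the form $R_t\cap T_x$ with $x=r_t$. While it has this form, the next round that touches it marks $x$. There are three possibilities.

Suppose that the round uses a solution $Y$ such that $Y_t$ meets $R_t\cap T_x$. Since $x\notin Y_t$, the top $x'$ of $Y_t$ lies in $R_t\cap T_x$. The slice is $(R_t\cap T_x)\setminus T_{x'}$, and it is attached through $x'$. The unmarked part becomes $R_t\cap T_{x'}$, and we continue.

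Suppose that the round uses a solution $Y$ such that $Y_t$ misses $R_t\cap T_x$. Then the slice is all of $R_t\cap T_x$, and it is the last slice. Every node of $R_t$ has an owner, so none is fixed.

Finally, suppose that the round is idle, so that $x$ is fixed. Consider a later slice, with top $u$ and owner $Y$. Since $x\in Y_t$ and $u\notin Y_t$, the class $Y_t$ misses $T_u$, and the slice is all of $R_t\cap T_u$. As this holds for every later slice, the parent of $u$ lies in no slice. The parent is therefore fixed, and the slice is attached. □

Let $N_t=\bigcup_Y(Y_t\cap Q_Y)$. This union is disjoint, and it misses $R_t$. Put $o_t=w_t(V\setminus(R_t\cup N_t))$. Let $\varepsilon_t=0$ if $R_t$ contains a fixed node, and $\varepsilon_t=1$ otherwise.

**Lemma 5.4** *For every color $t$, we have $\sum_{Y\in\mathcal Y}\delta_t(Y)\le o_t+\varepsilon_tW_t/2$.*

*Proof* By Lemma 5.3, $H_t(Y)$ is connected unless $Y$ cuts $t$ or owns the unattached slice. If a solution $Y^*$ cuts $t$, let $K=Y^*_t\setminus T_{r_t}$, which is a component of $Y^*_t\setminus R_t$.

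*Case 1: no solution cuts $t$, or $K\setminus Q_{Y^*}$ misses $N_t$.* If $Y^*$ exists, discard $K\setminus Q_{Y^*}$ from $H_t(Y^*)$. This loses at most $o_t$. If there is an unattached slice, then $\varepsilon_t=1$. The remaining hybrid class of its owner has at most two components, and discarding the lighter one loses at most $W_t/2$. All hybrid classes of color $t$ are now connected, which proves the bound.

*Case 2: some node $u\in K\setminus Q_{Y^*}$ lies in $N_t$.* Consider the round that marks the parent of $r_t$. Its solution is $Y^*$, so it does not mark $r_t$. By Lemma 5.2, this round is $(Y^*,t)$, and $u$ was marked earlier. Since $u\in N_t$, color $t$ appeared in an earlier round.

Let $X$ be the solution of the first round in which $t$ appeared. By Lemma 5.2, some component of $X_t\setminus R_t$ was completely marked at the end of that round. At that time the parent of $r_t$ and all of $T_{r_t}$ were unmarked. The component is therefore not adjacent to $R_t$, and so it equals $X_t$. Hence $X_t\cap R_t=\emptyset$, the rule applies, and $X$ owns all of $R_t$. In particular, $\varepsilon_t=1$ and $X\ne Y^*$.

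The nodes of $X_t\setminus Q_X$ were marked before $t$ first appeared. They lie outside both $N_t$ and $R_t$, so $\delta_t(X)\le o_t$. The set $H_t(Y^*)$ has at most two components, so $\delta_t(Y^*)\le W_t/2$. All other terms vanish. □

### 5.3 Proof of Theorem 5.1

Put $\sigma_t=W_t-w_t(R_t)$, so that $\sum_t\sigma_t=\mathrm{opt}(w)$ and $\sigma_t=w_t(N_t)+o_t$. Let $m_t$ be the $w_t$-weight of the nodes of $R_t$ that are not fixed. A node of $U$ with color $t$ and positive weight is either outside $R_t$ or not fixed. Hence $w(U)\le\sum_t(m_t+\sigma_t)$.

Taking the heaviest component of each $H_t(Y)$ gives a solution, which cannot be better than $Y$. Summing over $Y\in\mathcal Y$ and applying Lemma 5.4 gives

$$0\ \ge\ \sum_t\sum_Y\big(w_t(H_t(Y))-w_t(Y_t)-\delta_t(Y)\big)\ \ge\ \sum_t\big(m_t-w_t(N_t)-o_t-\varepsilon_tW_t/2\big).$$

The term for color $t$ on the right equals $m_t-\sigma_t-\varepsilon_tW_t/2$. If $\varepsilon_t=1$, then $W_t=m_t+\sigma_t$, and the term equals $(m_t-3\sigma_t)/2$. If $\varepsilon_t=0$, it is at least this large. Therefore $\sum_t m_t\le3\,\mathrm{opt}(w)$, and $w(U)\le4\,\mathrm{opt}(w)$. □

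### 5.4 Small witnesses and facet-defining inequalities

**Corollary 5.5** *There are integer weights $0\le w'\le w$ with $\mathrm{opt}(w')=\mathrm{opt}(w)$ and $w'(V)\le4\,\mathrm{opt}(w)$. In particular, a colored tree with recoloring distance $D$ still has distance $D$ after all but at most $4D$ suitably chosen nodes are uncolored.*

*Proof* Choose a coordinatewise minimal integer vector $0\le w'\le w$ with the same optimal cost. Lowering a positive $w'(v)$ by one lowers this cost, so some solution that is optimal for $w'$ recolors $v$. Apply Theorem 5.1 to $w'$. □

Let $P(T,C)$ be the convex hull of the characteristic vectors of those sets of colored nodes whose members can all be kept by one solution.

**Corollary 5.6** *If $\sum_v\pi_vx_v\le\pi_0$ defines a facet of $P(T,C)$ other than $x_v\ge0$ or $x_v\le1$, then $\pi_0\le\frac34\sum_v\pi_v$.*

*Proof* The polytope is full-dimensional and down-closed, so $\pi\ge0$. Scale $\pi$ to be integral and use it as a weight function. Then $\mathrm{opt}(\pi)=\sum_v\pi_v-\pi_0$. For each $v$ with $\pi_v>0$, the facet has a vertex with $x_v=0$, so some optimal solution recolors $v$. Theorem 5.1 gives $\sum_v\pi_v\le4(\sum_v\pi_v-\pi_0)$. □

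The constants in Theorem 5.1 and in both corollaries are best possible. Take a star with an uncolored center and four leaves of unit weight, two in each of two colors. Its distance is one, and recoloring any one leaf is optimal. The inequality $x_1+x_2+x_3+x_4\le3$ defines a facet. Joining the centers of $D$ such stars by a path, with different colors in different stars, gives equality in Theorem 5.1 and Corollary 5.5 for every $D$.

## 6 Concluding remarks

Chopra et al. [6] used their extended formulation to solve the convex recoloring problem. We have shown that one of its dual solutions also reduces the problem to an instance whose total weight is linear in the LP bound. We have not tested the reduction computationally.

For a phylogenetic tree with colored leaves and recoloring distance $D$, our results have a direct interpretation. At most $4D$ taxa occur as exceptions in optimal solutions. Some set of at most $4D$ taxa already forces the full distance, and such a set with at most $6D$ taxa can be found efficiently.

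Theorem 5.1 and Corollary 5.5 fail on series-parallel graphs. In $K_{2,m}$, give one color to the side with two nodes, and give each other node a color of its own. The distance is one, every node is recolored by some optimal solution, and uncoloring any node lowers the distance to zero.

A gap remains on trees. No method that only lowers weights can guarantee a factor below 4. Our polynomial-time reduction guarantees 6, and our proof of the factor 4 needs access to optimal solutions. We leave open whether the factor 4 can be reached in polynomial time.

## References

1. Bachoore, E.H., Bodlaender, H.L.: Convex recoloring of leaf-colored trees. Technical report, Utrecht University (2006)
2. Bárány, I., Edmonds, J., Wolsey, L.A.: Packing and covering a tree by subtrees. Combinatorica **6**, 221–233 (1986)
3. Bar-Yehuda, R., Feldman, I., Rawitz, D.: Improved approximation algorithm for convex recoloring of trees. Theory Comput. Syst. **43**, 3–18 (2008)
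4. Bodlaender, H.L., Fellows, M.R., Langston, M.A., Ragan, M.A., Rosamond, F.A., Weyer, M.: Quadratic kernelization for convex recoloring of trees. Algorithmica **61**, 362–388 (2011)
5. Campêlo, M., Freire, A.S., Lima, K.R., Moura, P., Wakabayashi, Y.: The convex recoloring problem: polyhedra, facets and computational experiments. Math. Program. **156**, 303–330 (2016)
6. Chopra, S., Filipecki, B., Lee, K., Ryu, M., Shim, S., Van Vyve, M.: An extended formulation of the convex recoloring problem on a tree. Math. Program. **165**, 529–548 (2017)
7. Erdős, P., Gallai, T.: On the minimal number of vertices representing the edges of a graph. Publ. Math. Inst. Hung. Acad. Sci. **6**, 181–203 (1961)
8. Frank, A.: Some polynomial algorithms for certain graphs and hypergraphs. In: Proceedings of the Fifth British Combinatorial Conference, pp. 211–226 (1976)
9. Gyárfás, A., Lehel, J., Tuza, Z.: Upper bound on the order of τ-critical hypergraphs. J. Comb. Theory Ser. B **33**, 161–165 (1982)
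10. Hajnal, A.: A theorem on k-saturated graphs. Can. J. Math. **17**, 720–724 (1965)
11. Lin, B., Moura, P.F.S., Leus, R.: Convex recoloring of general graphs: formulations, polyhedra, and computational experiments. arXiv:2606.30298 (2026)
12. Moran, S., Snir, S.: Efficient approximation of convex recolorings. J. Comput. Syst. Sci. **73**, 1078–1089 (2007)
13. Moran, S., Snir, S.: Convex recolorings of strings and trees: definitions, hardness results and algorithms. J. Comput. Syst. Sci. **74**, 850–869 (2008)
14. Nemhauser, G.L., Trotter, L.E.: Vertex packings: structural properties and algorithms. Math. Program. **8**, 232–248 (1975)
15. Ponta, O., Hüffner, F., Niedermeier, R.: Speeding up dynamic programming for some NP-hard graph recoloring problems. In: Proceedings of TAMC 2008, pp. 490–501. Springer (2008)
16. Razgon, I.: A $2^{O(k)}\mathrm{poly}(n)$ algorithm for the parameterized convex recoloring problem. Inf. Process. Lett. **104**, 53–58 (2007)
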